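\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\O{\mathcal{O}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{assumption*}{Assumption}
\newtheorem*{remark*}{Remark}
\allowdisplaybreaks

\title{Dimension-Free Error Estimates for a Feedback Particle Filter with a Closed-Form Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain of the feedback particle filter (FPF) is usually approximated by kernels or basis functions in the state space, which becomes difficult as the state dimension $d$ grows. We construct an FPF that avoids this step. Its $N$ equally weighted particles lie on a closed curve and are driven by correlated Wiener processes. The density is constant in the coordinate that labels the curve, so one integration gives the gain in any dimension. A Fourier-Galerkin method evaluates all the gains in $\O(dN\log N)$ operations per observation channel. We prove that the closed-loop, continuous-time particle system converges to the true nonlinear filter on smooth test functions, provided that the coefficients have three bounded derivatives and the observation function and diffusion coefficient are bounded. On finite time intervals the rate is $\O(N^{-1/3+\eta})$, for any $\eta>0$ and any prior with a fourth moment. It is $\O(N^{-1/2+\eta})$ if all derivatives are bounded and the prior is a smooth image of a Gaussian. No density, ellipticity or Poincar\'e inequality is needed, and $d$ enters the constants only through bounds on the data. If the drift is sufficiently dissipative at infinity, a randomly reparametrized version of the filter converges uniformly in time for nondegenerate additive noise. It has a time-uniform polynomial rate when the exact filter forgets its initial condition exponentially fast.
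\end{abstract}

\section{Introduction}\label{sec-1}

Consider the nonlinear filtering (NLF) problem
\begin{equation}\label{eqn-NLF}
dX_t=g(X_t)dt+\sigma(X_t)dB_t,\qquad dZ_t=h(X_t)dt+dW_t,
\end{equation}
with state $X_t\in\R^d$ and observation $Z_t\in\R^m$. The initial state $X_0\sim p_0$ and the standard Wiener processes $B$, $W$ are independent. The goal is to compute the conditional law $p_t$ of $X_t$ given the observations up to time $t$.

The feedback particle filter (FPF) \cite{YMM:13,YLMM:16}, like the related filter of \cite{CX:10}, represents $p_t$ without weights or resampling. Each particle follows
\begin{equation}\label{eqn-FPF}
dX^i_t=g(X^i_t)dt+\sigma(X^i_t)dB^i_t+K(X^i_t,t)dZ_t+u(X^i_t,t)dt.
\end{equation}
With $\hat h=p_t(h)$, the columns $K_\alpha$ of the gain and the control $u$ satisfy
\begin{equation}\label{eqn-BVP}
\operatorname{div}(p_tK_\alpha)=-(h_\alpha-\hat h_\alpha)p_t,\qquad
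u=-\frac12K(h+\hat h)+\frac12\sum_{\alpha=1}^m(K_\alpha\cdot\nabla)K_\alpha .
\end{equation}
Two obstacles separate this mean-field description from a convergent algorithm.
\begin{enumerate}
\item[1)] The boundary value problem (BVP) in \eqref{eqn-BVP} contains an unknown density on $\R^d$. Density estimation suffers from the curse of dimensionality, and for degenerate signals there may be no density at all.
\item[2)] The computed gain is fed back into the particles. An estimate of the gain for independent samples therefore does not bound the error of the filter.
\end{enumerate}

Many gain approximations have been proposed. The constant gain yields an ensemble Kalman filter, which converges for linear Gaussian models \cite{TM:18} but is biased in general. Galerkin methods \cite{YLMM:16} need a basis on $\R^d$. The diffusion map gain \cite{TMM:20} costs $\O(N^2)$, and for independent samples its kernel operator has a squared error bound of order $\log N/(N\epsilon^d)$ at bandwidth $\epsilon$. Pathiraja and Stannat \cite{PS:21} analyzed this gain in closed loop. They proved propagation of chaos up to a stopping time, at fixed bandwidth and hence towards an approximate mean-field model. Solvability of the BVP has been obtained from Poincar\'e inequalities \cite{PRS:21}; see also the survey \cite{TM:23}. For polynomial $h$, explicit gains for a Gaussian mixture built from the particles are given in \cite{WL:25}.

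Our starting point is the work of Wang, Sun and Luo \cite{WSL:26}. For $d=1$ they compute the flux $f=pK$ by a spectral Galerkin integration and divide it by a kernel density estimator. They bound the error of $f$ for independent samples at a fixed time. Observe that dividing by $p$ is the same as multiplying by the derivative of the quantile function. A quantile function is a curve that carries the uniform measure to $p$, and such curves can also be drawn in $\R^d$. This suggests two steps:
\begin{enumerate}
\item[1)] Regard the particles as equally spaced samples of a closed curve $Y_t(\theta)$ in $\R^d$, and correlate the noises of neighbors so that the curve stays regular.
\item[2)] Integrate $f'=-(h(Y)-\hat h)$ in the label $\theta$ by a spectral method, and set $K=Y'f^T$.
\end{enumerate}
The resulting filter keeps the equal weights, the continuous paths and the gain-times-innovation form of \eqref{eqn-FPF}. It differs from the classical FPF in three ways. The initial values and the noises of the particles are correlated, $g,\sigma,h$ are averaged over nearby labels, and the gain is not the gradient solution of the BVP.

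The contributions are as follows. All of them assume bounded $h$ and $\sigma$, three bounded derivatives of $g,\sigma,h$, and a fourth moment of $p_0$. They concern the continuous-time system and smooth test functions.
\begin{enumerate}
\item[1)] On finite intervals the error of the filter is $\O(N^{-1/3+\eta})$ (Theorem \ref{thm-1}). For smooth data it is $\O(N^{-1/2+\eta})$ (Theorem \ref{thm-2}). The constants depend on bounds for the data and not otherwise on $d$.
\item[2)] For sufficiently dissipative drifts, the first rate holds on every time window with the same constant (Theorem \ref{thm-3}). Convergence is then uniform in time if the signal noise is additive and nondegenerate, or if the exact filter forgets exponentially fast (Corollary \ref{cor}).
\end{enumerate}
To our knowledge, no published FPF has been shown to converge to the true filter of a general nonlinear model with a rate and constants independent of $d$. Weighted particle filters do have such bounds \cite{BC:09}. As with those filters, our constants depend on the size of $h$.

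Several ingredients have precedents. Particles are ordered along a curve before resampling in \cite{GC:15}, and neighbors are interpolated in \cite{MP:11}. Our damping of high modes is a form of spectral viscosity \cite{T:89}. The use of random transport to control a fractional Sobolev norm is inspired by work on the Kraichnan model \cite{GV:00,GGM:24,DGP:25}. The passage from time windows to uniform estimates follows \cite{DG:01}.

Section \ref{sec-2} collects notation and auxiliary results. Section \ref{sec-3} defines the filter and proves the finite-time estimates. Section \ref{sec-4} treats long times, and Section \ref{sec-5} concludes.

\section{Preliminary}\label{sec-2}

Vectors carry the Euclidean norm, and $\sigma$ carries the Frobenius norm. Derivatives are measured in the operator norm of multilinear maps, and $\|\phi\|_{C^r}=\max_{0\le j\le r}\|D^j\phi\|_\infty$.

\subsection{Trigonometric polynomials and Sobolev norms}

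Let $\T=\R/2\pi\mathbb Z$, $N=2M+1$ and $\theta_i=2\pi i/N$. For a function $z$ on $\T$ with values in a Euclidean space, $\int z$ is its mean over $\T$ and $[z]_N=\frac1N\sum_{i=1}^Nz(\theta_i)$ is its mean over the grid. We write $c_n(z)$ for its Fourier coefficients, $\|z\|_k$ for its $L^k$ norm, and $\|z\|=\|z\|_2$. Let $R_M$ be the space of trigonometric polynomials of degree at most $M$, and $P_M$ the orthogonal projection onto it. Any $z\in R_M$ is determined by its grid values, and $[|z|^2]_N=\|z\|^2$.

For $r>0$ put $|z|_r^2=\sum_n|n|^{2r}|c_n(z)|^2$, and put $|z|_0=\|z\|$. The associated bilinear forms are $\langle\cdot,\cdot\rangle_r$. For $0<s<1$, Parseval's identity gives
\begin{equation}\label{eqn-Gag}
|z|_s^2=C_s\int_\R\|z-z(\cdot-\rho)\|^2\,|\rho|^{-1-2s}d\rho .
\end{equation}
In particular $|w(z)|_s\le\|Dw\|_\infty|z|_s$.

Fix an integer $J$ with $2\le J\le M/8$. Let $F_J$ be the Fej\'er kernel, with coefficients $(1-|n|/J)_+$, and let $\Lambda=2F_{2J}-F_J$ be the de la Vall\'ee Poussin kernel. The coefficients of $\Lambda$ lie in $[0,1]$, equal $1$ for $|n|\le J$, and vanish for $|n|\ge2J$. Define
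\begin{equation*}
Sz(\theta)=\frac1N\sum_{j=1}^N\Lambda(\theta-\theta_j)z(\theta_j)\in R_{2J}.
\end{equation*}
Given a curve $Y\in R_M$ in $\R^d$ and a function $w$ on $\R^d$, we write $\bar w=S(w\circ Y)$.

\begin{lemma}[Smoothing error]\label{lem-S}
Let $0<s<\frac12$, $1\le k<\infty$, and let $r\ge1$ be an integer. The following hold with constants depending only on $s,k,r$.
\begin{enumerate}
\item[(a)] $\int Sz=[z]_N$, $\|Sz\|_\infty\le3\|z\|_\infty$ and $\|Sz\|_k^k\le3^k[|z|^k]_N$. If $z\in R_M$, then $Sz=\Lambda*z$.
\item[(b)] $J^r\|Sz-z\|_k+\|(Sz)^{(r)}\|_k\le C\|z^{(r)}\|_k$.
\item[(c)] $J^s\|\bar w-w(Y)\|+|\bar w|_s\le C\|Dw\|_\infty|Y|_s$.
\item[(d)] $\left|\int\psi(Y)\cdot(\bar w-w(Y))\right|\le C\|\psi\|_{C^1}(\|Dw\|_\infty+\|D^2w\|_\infty)J^{-2s}|Y|_s^2$.
\end{enumerate}
\end{lemma}
The proof is in the appendix.

\subsection{Assumptions and the exact filter}

The following is assumed throughout.
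\begin{assumption*}[A]
The functions $g,\sigma,h$ are $C^3$, their derivatives of orders $1,2,3$ are bounded by $A$, and $|h|\le H$. For some $V\ge1$,
\[
|g(0)|^2\le V,\qquad|\sigma|^2\le V,\qquad p_0(|\cdot|^4)\le V^2 .
\]
\end{assumption*}

Let $\mathcal L$ and $\cP_t$ be the generator and the semigroup of the signal. For $\phi\in C^3_b$, the function $\cP_t\phi$ is a classical solution of $\partial_t\cP_t\phi=\mathcal L\cP_t\phi$, and it may be differentiated under the expectation \cite[Ch.~2]{K:80}. The first three derivatives of the flow in unit directions solve a triangular system of linear equations with coefficients bounded by $A$. It\^o's formula for $|\cdot|^k$ bounds their moments in terms of $A$, $k$ and $t$ alone. Thus
\begin{equation}\label{eqn-P}
\|\cP_t\phi\|_{C^3}\le Ce^{Ct}\|\phi\|_{C^3},\qquad C=C(A).
\end{equation}

Let $\cF_t$ be the filtration generated by all initial values and Wiener processes, including those of the particles. For an $\cF_\tau$-measurable probability measure $\nu_\tau$, let $\nu_t=\Phi_{\tau,t}(\nu_\tau)$ be the exact filter restarted from $\nu_\tau$, as given by the Kallianpur-Striebel formula. In particular $p_t=\Phi_{\tau,t}(p_\tau)$. With $\Gamma(\nu,\phi)=\nu(h\phi)-\nu(h)\nu(\phi)$, it satisfies the Kushner-Stratonovich equation in mild form \cite{K:71,BC:09}:
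\begin{equation}\label{eqn-KS}
\nu_t(\phi)=\nu_\tau(\cP_{t-\tau}\phi)+\int_\tau^t\Gamma(\nu_r,\cP_{t-r}\phi)\cdot(dZ_r-\nu_r(h)dr).
\end{equation}

\section{Fourier-Galerkin approximation and error estimates}\label{sec-3}

\subsection{The gain on a curve}

A smooth curve $Y:\T\to\R^d$ defines the probability measure $\mu(\phi)=\int\phi(Y)$. Let $f'=-(h(Y)-\mu(h))$. The right-hand side has mean zero, so $f$ is periodic. Then $K_\alpha=f_\alpha Y'$ satisfies
\[
\int\nabla\phi(Y)\cdot K_\alpha=\int f_\alpha\,(\phi(Y))'=\mu\big((h_\alpha-\mu(h_\alpha))\phi\big),
\]
which is the weak form of the BVP for $\mu$. Along the curve, $K_\alpha\cdot\nabla$ is $f_\alpha\partial_\theta$. Hence the control in \eqref{eqn-BVP} becomes
\[
u=-K\mu(h)+\frac12\sum_\alpha(f_\alpha^2Y')'.
\]
We now discretize these formulas.

\subsection{The FPF algorithm}

Fix $\eta\in(0,\frac13)$ and set
\[
J=\lfloor M^{1-\eta/2}\rfloor,\qquad s=\frac{1-\eta}2,\qquad q=\lceil6/\eta\rceil .
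\]
An integer $L$ is specified in each theorem. We always take $N\ge N_0(\eta)$, so that $2\le L\le J\le M/8$. The state of the filter consists only of the particles $X^1_t,\dots,X^N_t$. Their dynamics is built as follows.
\begin{enumerate}
\item[1)] \emph{Curve.} Let $Y_t\in R_M$ be the interpolant with $Y_t(\theta_i)=X^i_t$.
\item[2)] \emph{Flux.} Let $\hat h^N=\frac1N\sum_ih(X^i_t)=\int\bar h$. For $\alpha\le m$ define $f_\alpha\in R_{2J}$ and the innovation $I^\alpha$ by
\[
f_\alpha'=-(\bar h_\alpha-\hat h^N_\alpha),\qquad\int f_\alpha=0,\qquad dI^\alpha_t=dZ^\alpha_t-\hat h^N_\alpha dt .
\]
\item[3)] \emph{Noise.} With new independent standard Wiener processes $\beta^l,\tilde\beta^l$ in $\R^d$, put
\[
\mathsf B_t(\theta)=L^{-1/2}\sum_{l=1}^L(\beta^l_t\cos l\theta+\tilde\beta^l_t\sin l\theta).
\]
Each $B^i_t=\mathsf B_t(\theta_i)$ is a standard Wiener process.
\item[4)] \emph{Stabilization.} Fix $\gamma,\kappa\ge0$. For $m<\alpha\le m+2L$, let the $I^\alpha$ be further independent scalar standard Wiener processes. Let the $f_\alpha$ run through the functions $\sqrt{\gamma/L}\,l^{-1}\cos l\theta$ and $\sqrt{\gamma/L}\,l^{-1}\sin l\theta$, $1\le l\le L$.
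\end{enumerate}
The filter is the following It\^o equation in $R_M$:
\begin{equation}\label{eqn-Y}
dY=\big(\bar g-\kappa(Y-SY)\big)dt+\bar\sigma\,d\mathsf B_t+\sum_{\alpha=1}^{m+2L}\Big(P_M(f_\alpha Y')\,dI^\alpha_t+\frac12P_M(f_\alpha^2Y')'\,dt\Big).
\end{equation}
Its output is $p^N_t=\frac1N\sum_i\delta_{X^i_t}$. The initial curve is independent of $X_0$ and of all the Wiener processes.

On finite intervals one may take $\gamma=\kappa=0$. Then \eqref{eqn-Y} reads
\begin{gather*}
dX^i_t=\bar g(\theta_i)dt+\bar\sigma(\theta_i)dB^i_t+K^idZ_t+u^idt,\\
K^i=P_M(Y'f^T)(\theta_i),\qquad u^i=-K^i\hat h^N+\tfrac12P_M(|f|^2Y')'(\theta_i),
\end{gather*}
where $f=(f_1,\dots,f_m)^T$. Given the values $h(X^i_t)$, fast Fourier transforms with zero padding produce all $K^i$ and $u^i$ in $\O(dmN\log N)$ operations. The parameter $\gamma$ randomly reparametrizes the curve, and $\kappa$ damps its high modes. Both are needed only in Section \ref{sec-4}.

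Unless stated otherwise, $C$ denotes a constant that depends only on $A,H,m,\eta,\gamma,\kappa$. We will use that $\ell_\alpha:=\|f_\alpha'\|_\infty$ satisfies
\begin{equation}\label{eqn-ell}
\|f_\alpha\|_\infty\le\pi\ell_\alpha,\qquad\ell_\alpha\le\|\bar h-\hat h^N\|_\infty\le4H\ \ (\alpha\le m),\qquad\sum_{\alpha>m}\ell_\alpha^2=2\gamma .
\end{equation}

\subsection{Regularity of the curve}

The gain contains $Y'$, which grows with $N$. The analysis is possible because the largest terms cancel, so that only derivatives of $f_\alpha$ remain.

\begin{lemma}[Cancellation]\label{lem-id}
Let $f:\T\to\R$ and $Y:\T\to\R^d$ be smooth, let $r\ge0$ be an integer, and put $y=Y^{(r)}$,
\[
U_1=\sum_{j=1}^r\binom rjf^{(j)}Y^{(r+1-j)},\qquad
U_2=\frac12\sum_{\substack{i,j\ge1\\i+j\le r+1}}\frac{(r+1)!\,f^{(i)}f^{(j)}Y^{(r+2-i-j)}}{i!\,j!\,(r+1-i-j)!}.
\]
For $\Psi\in C^2(\R^d)$ and $v=(fY')^{(r)}$,
\begin{align}
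\int\nabla\Psi(y)\cdot v&=\int\big(-f'\Psi(y)+\nabla\Psi(y)\cdot U_1\big),\label{eqn-id1}\\
\int\big(\nabla\Psi(y)\cdot(f^2Y')^{(r+1)}+\nabla^2\Psi(y)(v,v)\big)&=\int\big(2\nabla\Psi(y)\cdot(U_2-f'U_1)+\nabla^2\Psi(y)(U_1,U_1)\big).\label{eqn-id2}
\end{align}
For $r=0$ one has $U_1=U_2=0$.
\end{lemma}
\begin{proof}
Leibniz's rule gives $v=fy'+U_1$, and \eqref{eqn-id1} follows by integration by parts. Sort the terms of $(f\cdot f\cdot Y')^{(r+1)}$ by the number of undifferentiated factors $f$. This gives
\[
(f^2Y')^{(r+1)}=f^2y''+2f(v'-fy'')+2U_2=(f^2y')'+2fU_1'+2U_2 .
\]
The integrand on the left of \eqref{eqn-id2} is therefore
\[
\big(f^2(\Psi(y))'\big)'+2f\big(\nabla\Psi(y)\cdot U_1\big)'+2\nabla\Psi(y)\cdot U_2+\nabla^2\Psi(y)(U_1,U_1).
\]
Integrating by parts proves \eqref{eqn-id2}.
\end{proof}

It\^o's formula for $|Y|_r^2$ involves the quantities
\[
\cA_r(f)=2\langle Y,fY'\rangle_r,\qquad\cC_r(f)=\langle Y,(f^2Y')'\rangle_r+|fY'|_r^2 .
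\]

\begin{lemma}\label{lem-AC}
Let $Y\in R_M$, let $f\in R_{2J}$ be scalar, and put $\ell=\|f'\|_\infty$. Then $\cA_0(f)=-\int f'|Y|^2$ and $\cC_0(f)=0$. With $C=C(\eta)$,
\begin{align}
|\cA_s(f)|&\le C\ell|Y|_s^2,&|\cC_s(f)|&\le C\ell^2|Y|_s^2,\label{eqn-ACs}\\
|\cA_q(f)|&\le C\ell\big(|Y|_q^2+J^{2q}\|Y\|^2\big),&|\cC_q(f)|&\le C\ell^2\big(|Y|_q^2+J^{2q}\|Y\|^2\big).\label{eqn-ACq}
\end{align}
Moreover,
\begin{equation}\label{eqn-stir}
\sum_{\alpha>m}\cC_s(f_\alpha)\le-\gamma s(1-2s)|Y|_s^2+2\gamma L^{2s}\|Y\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $r=0$ and $r=q$, apply Lemma \ref{lem-id} with $\Psi=|\cdot|^2$. Let $\mathsf n^2=|Y|_q^2+J^{2q}\|Y\|^2$. Then $\|Y^{(j)}\|\le J^{j-q}\mathsf n$ for $j\le q$, and Bernstein's inequality gives $\|f^{(j)}\|_\infty\le(2J)^{j-1}\ell$ for $j\ge1$. Hence $\|U_1\|\le C\ell\mathsf n$ and $\|U_2\|\le C\ell^2\mathsf n$, which proves \eqref{eqn-ACq}.

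For \eqref{eqn-ACs}, replace $|\rho|^{-1-2s}$ in \eqref{eqn-Gag} by $G(\rho)=(\rho^2+\delta^2)^{-1/2-s}$. Let a tilde denote evaluation at $\tilde\theta=\theta-\rho$, and put $U=|Y-\tilde Y|^2$. Up to the factor $C_s$, the regularized forms $\cA_s$ and $\cC_s$ are
\[
\iint G\,(f\partial_\theta U+\tilde f\partial_{\tilde\theta}U)
\quad\text{and}\quad
\frac12\iint G\,\big(\partial_\theta(f^2\partial_\theta U)+\partial_{\tilde\theta}(\tilde f^2\partial_{\tilde\theta}U)+2f\tilde f\partial_\theta\partial_{\tilde\theta}U\big).
\]
The integrals are over $(\theta,\rho)\in\T\times\R$, and the partial derivatives are taken in the variables $(\theta,\tilde\theta)$. Integration by parts turns them into
\[
-\iint U\big((f'+\tilde f')G+(f-\tilde f)G'\big)
\quad\text{and}\quad
\iint U\Big(\frac12(f-\tilde f)^2G''+(f-\tilde f)(f'+\tilde f')G'+f'\tilde f'G\Big).
\]
We have $|f-\tilde f|\le\ell|\rho|$, and $|\rho G'|+|\rho^2G''|\le CG$ uniformly in $\delta$. Letting $\delta\to0$ proves \eqref{eqn-ACs}.

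Finally, $|z\cos l\theta|_s^2+|z\sin l\theta|_s^2=\frac12\sum_n(|n+l|^{2s}+|n-l|^{2s})|c_n(z)|^2$. Taking $z=Y'$ gives
\[
\sum_{\alpha>m}\cC_s(f_\alpha)=\frac\gamma L\sum_{l=1}^L\sum_nb_{n,l}|c_n(Y)|^2,\qquad
b_{n,l}=\frac{n^2}{l^2}\Big(\frac{|n+l|^{2s}+|n-l|^{2s}}2-|n|^{2s}\Big).
\]
Since $0<2s<1$, all the coefficients $\binom{2s}{2j}$, $j\ge1$, are negative. For $|n|\ge l$ the binomial series thus gives $b_{n,l}\le-s(1-2s)|n|^{2s}$. For $|n|<l$, subadditivity gives $b_{n,l}\le l^{2s}\le2L^{2s}-s(1-2s)|n|^{2s}$. This proves \eqref{eqn-stir}.
\end{proof}

By \eqref{eqn-stir}, random reparametrization dissipates the $H^s$ norm for $s<\frac12$. This will offset the stretching of the curve by the signal. We measure regularity by
\[
\cE=V+e_0+e_s+e_q,\qquad e_0=\|Y\|^2,\quad e_s=L^{-2s}|Y|_s^2,\quad e_q=J^{-2q}|Y|_q^2,
\]
and we write $\cD e$ for the drift of an It\^o process $e$.

\begin{lemma}[A priori bounds]\label{lem-E}
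Equation \eqref{eqn-Y} has a unique global strong solution. There is $C_1=C_1(A,H,m,\eta)$ such that
\begin{align}
\cD e_0&\le C_1(V+e_0),\notag\\
\cD e_s&\le\big(C_1-\gamma s(1-2s)\big)e_s+C_1(1+\gamma)(V+e_0),\label{eqn-es}\\
\cD e_q&\le\big(C_1(1+\gamma)-2\kappa\big)e_q+C_1(1+\gamma+\kappa)(V+e_0).\label{eqn-eq}
\end{align}
For every integer $k\ge1$ and all $t\ge\tau\ge0$,
\begin{equation}\label{eqn-mom}
\E[\cE_t^k\mid\cF_\tau]\le e^{C_k'(t-\tau)}\cE_\tau^k,
\end{equation}
where $C_k'$ depends on $k$ and on the same quantities as $C$. The lemma also holds with any larger integer in place of $q$, with constants depending on that integer.
\end{lemma}
\begin{proof}
The coefficients of \eqref{eqn-Y} are locally Lipschitz maps of $R_M$ into itself, so there is a unique strong solution up to an explosion time. For $\alpha\le m$ we have $dI^\alpha=b_\alpha dt+dW^\alpha$, where $b=h(X_t)-\hat h^N$ and $|b|\le2H$. The projection $P_M$ is orthogonal for each $\langle\cdot,\cdot\rangle_r$. Hence, for $r\in\{0,s,q\}$,
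\begin{equation}\label{eqn-drift}
\cD|Y|_r^2\le2\langle Y,\bar g\rangle_r-2\kappa\langle Y,Y-SY\rangle_r+n_r+\sum_\alpha\cC_r(f_\alpha)+\sum_{\alpha\le m}b_\alpha\cA_r(f_\alpha),
\end{equation}
where $n_r=\frac1L\sum_l(|\bar\sigma\cos l\theta|_r^2+|\bar\sigma\sin l\theta|_r^2)$. The quadratic variation of $|Y|_r^2$ has rate at most $4|Y|_r^2n_r+\sum_\alpha\cA_r(f_\alpha)^2$.

Lemma \ref{lem-S}(a),(c) give
\begin{gather*}
\|\bar g\|\le3(\sqrt V+A\|Y\|),\qquad|\bar g|_s+|\bar\sigma|_s\le C(\eta)A|Y|_s,\qquad|\bar g|_q\le(2J)^q\|\bar g\|,\\
n_0\le9V,\qquad n_s\le|\bar\sigma|_s^2+9VL^{2s},\qquad n_q\le9V(3J)^{2q}.
\end{gather*}
Also $\langle Y,Y-SY\rangle_r\ge0$ and $\langle Y,Y-SY\rangle_q\ge|Y|_q^2-(2J)^{2q}\|Y\|^2$. Inserting these bounds, \eqref{eqn-ell} and Lemma \ref{lem-AC} into \eqref{eqn-drift} proves the three drift inequalities.

It follows that $\cD\cE\le C\cE$ and $d\langle\cE\rangle\le C\cE^2dt$. So $e^{-C'_kt}\cE_t^k$ is a nonnegative local supermartingale for a suitable $C_k'$. This rules out explosion and gives \eqref{eqn-mom}. The particular value of $q$ was not used.
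\end{proof}

\subsection{Error estimates}

Let $\mu_t(\phi)=\int\phi(Y_t)$. We measure the effect of the smoothing by
\begin{align*}
\epsilon_t=\sup_{\|\phi\|_{C^3}\le1}\Big\{&\Big|\int\nabla\phi(Y)\cdot(\bar g-g(Y))\Big|+\Big|\int\nabla\phi(Y)\cdot(SY-Y)\Big|\\
&+\Big|\int\phi(Y)(\bar h-h(Y))\Big|+\Big|\int\nabla^2\phi(Y):(\bar\sigma\bar\sigma^T-\sigma\sigma^T(Y))\Big|\Big\},
\end{align*}
and we put $\Delta_t^2=V/L+\epsilon_t^2+\cE_t^2/N^2$. Taking $\phi=1$ shows that $|\hat h^N-\mu_t(h)|\le\epsilon_t$.

\begin{lemma}[Closed-loop error]\label{lem-main}
Let $\nu_t=\Phi_{\tau,t}(\nu_\tau)$, let $\varpi\in[0,1]$ be $\cF_\tau$-measurable, and put
\[
\mathsf e(t)=\sup_{\|\phi\|_{C^3}\le1}\E\big[\varpi\,|\mu_t(\phi)-\nu_t(\phi)|^2\big].
\]
Then
\[
\mathsf e(t)\le Ce^{C(t-\tau)}\Big(\mathsf e(\tau)+\int_\tau^t\E[\varpi\Delta_r^2]\,dr\Big).
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eqn-defect}
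d\mu_t(\phi)=\mu_t(\mathcal L\phi)dt+\Gamma(\mu_t,\phi)\cdot(dZ_t-\mu_t(h)dt)+\mathcal R_t(\phi)dt+d\mathcal M_t(\phi),
\end{equation}
where $\mathcal M$ is a local martingale and $\mathcal R_t^2+d\langle\mathcal M\rangle_t/dt\le C\|\phi\|_{C^3}^2\Delta_t^2$. Let $\|\phi\|_{C^3}\le1$ and apply It\^o's formula to $\int\phi(Y_t)$. There are three kinds of error.

\emph{Truncation.} Let $Q=\mathrm{Id}-P_M$, and let $Y^>$ be the part of $Y$ with frequencies $|n|>M/2$. Since $f_\alpha^2\in R_{4J}$ and $4J\le M/2$, only $Y^>$ contributes to $Q(f_\alpha Y')$ and $Q(f_\alpha^2Y')'$. Thus
\begin{equation}\label{eqn-trunc}
\|f_\alpha Y'\|\le C\ell_\alpha M\|Y\|,\quad\|Q(f_\alpha Y')\|\le C\ell_\alpha M\|Y^>\|,\quad\|Q(f_\alpha^2Y')'\|\le C\ell_\alpha^2M^2\|Y^>\|.
\end{equation}
Moreover $\|Y^>\|\le(2J/M)^q\cE^{1/2}\le CM^{-3}\cE^{1/2}$, and $\sum_\alpha\ell_\alpha^2\le C$. Deleting $P_M$ from It\^o's formula therefore changes the drift, and the Euclidean norm of the vector of $dI^\alpha$ coefficients, by at most $C\cE/N$.

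\emph{Smoothing.} Once $P_M$ is deleted, Lemma \ref{lem-id} with $r=0$ shows that the term with index $\alpha$ contributes exactly $-\big(\int f_\alpha'\phi(Y)\big)dI^\alpha$, It\^o correction included. The sum over $\alpha\le m$ is
\[
\Big(\int(\bar h-\hat h^N)\phi(Y)\Big)\cdot(dZ-\hat h^Ndt).
\]
Since $dZ=h(X_t)dt+dW$, this differs from the second term on the right of \eqref{eqn-defect} by $dt$ and $dW$ terms with coefficients at most $C\epsilon_t$. The drift produced by $\bar g$, $\kappa$ and $\bar\sigma$ differs from $\mu_t(\mathcal L\phi)$ by at most $C\epsilon_t$.

\emph{Sampling.} Bessel's inequality gives
\begin{equation}\label{eqn-Bessel}
\frac1L\sum_{l=1}^L\Big(\Big|\int z\cos l\theta\Big|^2+\Big|\int z\sin l\theta\Big|^2\Big)\le\frac{\|z\|^2}L .
\end{equation}
With $z=\bar\sigma^T\nabla\phi(Y)$, the martingale driven by $\mathsf B$ has quadratic variation rate at most $9V/L$. With $z=\sqrt\gamma\,\phi(Y)$, the one driven by the $I^\alpha$, $\alpha>m$, has rate at most $\gamma/L$. This proves \eqref{eqn-defect}.

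Now make the same computation with the time-dependent test function $\psi_r=\cP_{t-r}\phi$. The term $\mu_r(\partial_r\psi_r)$ cancels $\mu_r(\mathcal L\psi_r)$. Subtract \eqref{eqn-KS} and put $\delta_r=\mu_r-\nu_r$. We obtain
\[
\delta_t(\phi)=\delta_\tau(\psi_\tau)+\int_\tau^t\big(\xi_rdr+\xi'_r\cdot dW_r\big)+\int_\tau^t\big(\mathcal R_r(\psi_r)dr+d\mathcal M_r(\psi_r)\big),
\]
where
\[
|\xi_r|+|\xi_r'|\le C\big(|\delta_r(h\psi_r)|+|\delta_r(\psi_r)|+|\delta_r(h)|\big).
\]
These three test functions are deterministic, and their $C^3$ norms are at most $Ce^{C(t-r)}$ by \eqref{eqn-P}. The Cauchy-Schwarz inequality and It\^o's isometry give
\[
\mathsf e(t)\le Ce^{C(t-\tau)}\mathsf e(\tau)+C\int_\tau^te^{C(t-r)}\big(\mathsf e(r)+\E[\varpi\Delta_r^2]\big)dr.
\]
Since $\mathsf e\le4$, Gronwall's lemma completes the proof.
\end{proof}

\subsubsection{Arbitrary priors}

Take $L=\lfloor M^{2/3}\rfloor$. Divide $\T$ into $L$ equal arcs, and let $\chi$ be the step function whose values on these arcs are independent samples from $p_0$. Start the filter from
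\begin{equation}\label{eqn-init}
Y_0=\Lambda*\chi .
\end{equation}

\begin{theorem}\label{thm-1}
Assume (A). Let $\gamma,\kappa\ge0$ and $L=\lfloor M^{2/3}\rfloor$, and start from \eqref{eqn-init}. Then for all $t\ge0$ and $\phi\in C^3_b(\R^d)$,
\[
\big(\E|p^N_t(\phi)-p_t(\phi)|^2\big)^{1/2}\le Ce^{Ct}V^{3/2}\|\phi\|_{C^3}\,N^{-\frac13+\eta},
\]
where $C$ depends only on $A,H,m,\eta,\gamma,\kappa$.
\end{theorem}
\begin{proof}
Let $\|\phi\|_{C^3}\le1$ and $\vartheta=N^{-1/3+\eta}$. By the choice of the parameters, $L^{-1/2}+(L/J)^{2s}\le C\vartheta$. Hence $J^{-2s}|Y|_s^2\le C\vartheta\cE$.

Lemma \ref{lem-S}(d) applies directly to the first three terms of $\epsilon_t$. For the last one, write
\[
\nabla^2\phi:(\bar\sigma\bar\sigma^T-\sigma\sigma^T)=2(\nabla^2\phi\,\sigma):(\bar\sigma-\sigma)+\nabla^2\phi:(\bar\sigma-\sigma)(\bar\sigma-\sigma)^T .
\]
For the first summand use Lemma \ref{lem-S}(d) with $\psi=\nabla^2\phi\,\sigma$, whose $C^1$ norm is at most $\sqrt V+A$. For the second use Lemma \ref{lem-S}(c). Also, $p^N_t(\phi)-\mu_t(\phi)=\int(\bar\phi-\phi(Y))$ is covered by Lemma \ref{lem-S}(d) with $\psi=1$. As $\cE\ge V\ge1$, we obtain
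\begin{equation}\label{eqn-Delta}
\Delta_t\le C\sqrt V\vartheta\,\cE_t,\qquad|p^N_t(\phi)-\mu_t(\phi)|\le C\vartheta\,\cE_t .
\end{equation}

Next consider the initial curve. We have $\|\chi-\chi(\cdot-\rho)\|^2\le4\min(1,L|\rho|)\|\chi\|^2$. Since $s<\frac12$, \eqref{eqn-Gag} gives $|\chi|_s^2\le CL^{2s}\|\chi\|^2$. Together with $Y_0\in R_{2J}$, this yields $\cE_0\le C(V+\|\chi\|^2)$. As $\E\|\chi\|^4\le V^2$, \eqref{eqn-mom} shows that $\E\cE_t^2\le Ce^{Ct}V^2$.

By Taylor's formula and Parseval's identity,
\[
\Big|\mu_0(\phi)-\int\phi(\chi)\Big|\le\Big|\int\nabla\phi(\chi)\cdot(Y_0-\chi)\Big|+\frac12\|Y_0-\chi\|^2\le2J^{-2s}|\chi|_s^2\le C\vartheta\|\chi\|^2 .
\]
The variable $\int\phi(\chi)$ has mean $p_0(\phi)$ and variance at most $1/L$. So Lemma \ref{lem-main} applies with $\tau=0$, $\nu_0=p_0$, $\varpi=1$ and $\mathsf e(0)\le CV^2\vartheta^2$. Combining it with \eqref{eqn-Delta} proves the theorem.
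\end{proof}

For example, if $\sigma$ is the identity matrix and $p_0$ is standard Gaussian, one can take $V=\max(d+2,|g(0)|^2)$. For fixed $A,H,m$ and $|g(0)|^2=\O(d)$, the bound then grows only like $d^{3/2}$.

\subsubsection{Smooth data}

\begin{assumption*}[S]
The prior $p_0$ is the law of $\Theta(\Sigma\zeta)$. Here $\zeta$ is standard Gaussian in $\R^d$, $\Sigma$ is a matrix of squared Frobenius norm at most $V$, and $\Theta:\R^d\to\R^d$ satisfies $|\Theta(0)|^2\le V$. All derivatives of positive order of $g,\sigma,h,\Theta$ exist and are bounded.
\end{assumption*}

\begin{theorem}\label{thm-2}
Assume (A) and (S). Let $\gamma=\kappa=0$ and $L=\lfloor M^{1-\eta}\rfloor$. Start from $Y_0=S\big(\Theta(\Sigma\zeta(\cdot))\big)$, where $\zeta(\cdot)$ is an independent copy of $\mathsf B_1(\cdot)$. Then for all $T>0$ and $\phi\in C^q_b(\R^d)$,
\[
\sup_{t\le T}\big(\E|p^N_t(\phi)-p_t(\phi)|^2\big)^{1/2}\le C\|\phi\|_{C^q}\,N^{-\frac12+\eta}.
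\]
The constant depends only on $T,V,H,m,\eta$ and finitely many of the derivative bounds in (S).
\end{theorem}
\begin{proof}
In this proof, constants may depend on the quantities just listed and on $r,k$. Write $\|z\|_{(k)}=(\E\|z\|_k^k)^{1/k}$. We claim that
\begin{equation}\label{eqn-high}
\sup_{t\le T}\|Y_t^{(r)}\|_{(k)}\le CL^r\qquad\text{for all }r\ge1\text{ and all even }k\ge2 .
\end{equation}
At $t=0$ this follows from $\|\Sigma\zeta^{(j)}\|_{(k)}\le CL^j$, the chain rule, H\"older's inequality and Lemma \ref{lem-S}(b). At $t=0$ we also have $e_s\le e_0+L^{-2}\|Y_0'\|^2$ and $e_q\le4^qe_0$, and Lemma \ref{lem-S}(a) bounds the moments of $e_0$. By \eqref{eqn-mom}, all moments of $\cE_t$ are bounded on $[0,T]$, uniformly in $N$. This remains true when $q$ is replaced by any larger integer $q'$. Since $\|Y^>\|\le(2J/M)^{q'}e_{q'}^{1/2}$, every moment of $\|Y^>_t\|$ decays faster than any power of $M$.

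We prove \eqref{eqn-high} by induction on $r$. Assume it for the orders $1,\dots,r-1$ and all $k$, and let $y=Y^{(r)}$. For $w=g,\sigma,h$, the chain rule, H\"older's inequality and Lemma \ref{lem-S}(b) give
\[
\|\bar w^{(j)}\|_{(k)}\le CL^j\quad(1\le j<r),\qquad\|\bar w^{(r)}\|_{(k)}\le C(\|y\|_{(k)}+L^r).
\]
Consider $U_1,U_2$ from Lemma \ref{lem-id} with $f=f_\alpha$, $\alpha\le m$. The terms containing $y$ are multiples of $f_\alpha'y$ and $(f_\alpha')^2y$. Every other term is a product of bounded factors $f'_\alpha$ and of derivatives of $\bar h$ and $Y$, whose orders lie between $1$ and $r-1$ and add up to $r$. Therefore
\[
\|U_1\|_{(k)}+\|U_2\|_{(k)}\le C(\|y\|_{(k)}+L^r).
\]

Apply It\^o's formula to $\int|y|^k$. Any $z\in R_{2M}$ satisfies $\|z^{(r)}\|_\infty\le CM^{r+1}\|z\|$. So by \eqref{eqn-trunc}, deleting $P_M$ changes the drift by at most $CM^{k(r+1)+2}\|Y\|^{k-1}\|Y^>\|$, which has bounded expectation. By Lemma \ref{lem-id} with $\Psi=|\cdot|^k$, the remaining drift is at most
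\[
C\sum_{\alpha\le m}\int\Big(|y|^k+|y|^{k-1}\big(|\bar g^{(r)}|+|U_1|+|U_2|\big)+|y|^{k-2}\Big(|U_1|^2+\sum_{j=0}^rL^{2(r-j)}|\bar\sigma^{(j)}|^2\Big)\Big).
\]
The stochastic integrals have mean zero, because all moments are finite. H\"older's and Young's inequalities now give $\frac d{dt}\|y\|_{(k)}^k\le C(\|y\|_{(k)}^k+L^{rk})$, and \eqref{eqn-high} follows.

Let $\|\phi\|_{C^q}\le1$. For $w=g,\sigma,h,\phi$ and the identity map, Lemma \ref{lem-S}(b) and \eqref{eqn-high} give
\[
\|\bar w-w(Y)\|_{(2)}\le C(L/J)^q\le C/N.
\]
Hence $\E\Delta_t^2\le C/L$ and $\E|p^N_t(\phi)-\mu_t(\phi)|^2\le C/N^2$.

In the same way $\|Y_0-\Theta(\Sigma\zeta)\|_{(2)}\le C/N$. For $\|\psi\|_{C^3}\le1$, the variable $\int\psi(\Theta(\Sigma\zeta))$ has mean $p_0(\psi)$. Its variance is at most $C/L$, by \eqref{eqn-Bessel} and the Gaussian Poincar\'e inequality in the coefficients of $\zeta$. Thus $\mathsf e(0)\le C/L$ in Lemma \ref{lem-main}, with $\nu_0=p_0$ and $\varpi=1$. The lemma bounds the error by $CL^{-1/2}\le CN^{-1/2+\eta}$.
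\end{proof}

\begin{remark*}
Any randomized quadrature with $N$ nodes has worst-case error at least $cN^{-1/2-q/d}$ on the unit ball of $C^q([0,1]^d)$, with $c=c(d,q)>0$. This is Bakhvalov's bound; see \cite{N:88}. For test functions of fixed smoothness, no exponent larger than $\frac12$ can therefore hold in all dimensions, even at $t=0$.
\end{remark*}

\section{Long-time error estimates}\label{sec-4}

Over long times the signal and the observations may stretch the curve until $N$ points no longer resolve it. The stabilization terms prevent this under the following condition, which restricts $g$ only at infinity.

\begin{assumption*}[D]
For some $a>0$ and all $x$, one has $x\cdot g(x)\le V-(4H^2+a)|x|^2$.
\end{assumption*}

\begin{theorem}\label{thm-3}
Assume (A) and (D). There are $\gamma,\kappa,C$, depending only on $A,H,m,\eta,a$, for which the filter of Theorem \ref{thm-1} satisfies $\sup_{t\ge0}\E\cE_t\le CV$ and, for all $T\ge0$ and $\phi\in C_b^3(\R^d)$,
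\[
\sup_{\tau\ge0}\E\big|p^N_{\tau+T}(\phi)-\Phi_{\tau,\tau+T}(p^N_\tau)(\phi)\big|\le Ce^{CT}V^{3/2}\|\phi\|_{C^3}\,N^{-\frac13+\eta}.
\]
\end{theorem}
\begin{proof}
With $C_1$ from Lemma \ref{lem-E}, choose
\[
\gamma=\frac{C_1+1}{s(1-2s)},\qquad\kappa=\max\{C_1(1+\gamma)+1,\ A^2/a\}.
\]
By (D) and the Cauchy-Schwarz inequality on the grid,
\[
\langle Y,\bar g\rangle_0=[SY\cdot g(Y)]_N\le V-(4H^2+a)e_0+\|Y-SY\|(\sqrt V+A\|Y\|).
\]
We also have $\langle Y,Y-SY\rangle_0\ge\|Y-SY\|^2$ and
\[
\sum_{\alpha\le m}b_\alpha\cA_0(f_\alpha)=\int b\cdot(\bar h-\hat h^N)|Y|^2\le8H^2e_0.
\]
Thus \eqref{eqn-drift} and Young's inequality give
\[
\cD e_0\le11V-2ae_0+\kappa^{-1}(V+A^2e_0)\le12V-ae_0 .
\]
By \eqref{eqn-es} and \eqref{eqn-eq}, $\cD(e_s+e_q)\le-(e_s+e_q)+C(V+e_0)$. The martingale parts have mean zero by \eqref{eqn-mom}, and $\E\cE_0\le CV$. Hence $\sup_t\E\cE_t\le CV$.

Let $\|\phi\|_{C^3}\le1$ and apply Lemma \ref{lem-main} with $\nu_\tau=p^N_\tau$ and $\varpi=1/\cE_\tau$. By \eqref{eqn-mom},
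\[
\E[\varpi\cE_r^2]\le e^{C(r-\tau)}\E\cE_\tau\le Ce^{C(r-\tau)}V .
\]
Together with \eqref{eqn-Delta}, this gives
\[
\E\big[\varpi|p^N_{\tau+T}(\phi)-\nu_{\tau+T}(\phi)|^2\big]\le Ce^{CT}V^2\vartheta^2.
\]
The claim follows from the Cauchy-Schwarz inequality, since $\E[1/\varpi]\le CV$.
\end{proof}

Theorem \ref{thm-3} uses no stability of the exact filter. To compare $p^N_t$ with $p_t$ at all times, we need the exact filter to forget its initial condition. Let $\E^x$ denote expectation in \eqref{eqn-NLF} with $X_0=x$, and put
\[
\mathsf d_T(x,\nu,\nu')=\sup_{\|\phi\|_{C^3}\le1}\E^x\big|\Phi_{0,T}(\nu)(\phi)-\Phi_{0,T}(\nu')(\phi)\big|,\qquad\varrho=|x|^2+\nu(|\cdot|^2)+\nu'(|\cdot|^2).
\]
We say that the exact filter \emph{forgets exponentially} if, for some $c,\lambda>0$ and all $T,x,\nu,\nu'$,
\begin{equation}\label{eqn-forget}
\mathsf d_T(x,\nu,\nu')\le ce^{-\lambda T}(1+\varrho).
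\end{equation}

\begin{lemma}[Forgetting]\label{lem-forget}
Assume (A), and let $\sigma$ be constant.
\begin{enumerate}
\item[(a)] If $\sigma$ is invertible and (D) holds, then $\mathsf d_T\to0$ as $T\to\infty$, uniformly on $\{\varrho\le R\}$ for every $R$.
\item[(b)] There are $\omega_0$ and $c$, depending only on $m$ and $\|h\|_{C^1}$, with the following property. If $g(0)=0$ and $(x-y)\cdot(g(x)-g(y))\le-\omega|x-y|^2$ for all $x,y$, where $\omega\ge\max(\omega_0,|\sigma|^2)$, then \eqref{eqn-forget} holds with $\lambda=1$.
\end{enumerate}
\end{lemma}
The proof is in the appendix. Part (a) rests on a theorem of van Handel \cite{vH:09}.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm-3}, let
\[
\mathrm{Err}_N=\sup_{t\ge0}\ \sup_{\|\phi\|_{C^3}\le1}\E|p^N_t(\phi)-p_t(\phi)|.
\]
\begin{enumerate}
\item[(a)] If $\sigma$ is constant and invertible, then $\mathrm{Err}_N\to0$ as $N\to\infty$.
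\item[(b)] If \eqref{eqn-forget} holds, then
\[
\mathrm{Err}_N\le C(1+c)V^{3/2}N^{-(\frac13-\eta)\frac\lambda{\lambda+C_0}},
\]
where $C,C_0$ depend only on $A,H,m,\eta,a$. In particular, for the models of Lemma \ref{lem-forget}(b) the time-uniform rate and its constant do not depend on $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $C_0$ be a constant valid in both Theorems \ref{thm-1} and \ref{thm-3}, and fix $T$. For $t\le T$ use Theorem \ref{thm-1}. For $t=\tau+T$ use Theorem \ref{thm-3}, the identity $p_t=\Phi_{\tau,t}(p_\tau)$ and the Markov property at time $\tau$. This gives
\[
\mathrm{Err}_N\le C_0e^{C_0T}V^{3/2}N^{-\frac13+\eta}+\sup_\tau\E\,\mathsf d_T(X_\tau,p^N_\tau,p_\tau).
\]
For these arguments $\E\varrho=2\E|X_\tau|^2+\E\|Y_\tau\|^2\le CV$, by (D) and Theorem \ref{thm-3}. Since $\mathsf d_T\le2$, the last term is at most $\sup_{\varrho\le R}\mathsf d_T+2CV/R$. For (a), use Lemma \ref{lem-forget}(a) and let $N$, $T$, $R$ tend to infinity in this order. For (b), use \eqref{eqn-forget} and take $T=(\frac13-\eta)(\lambda+C_0)^{-1}\log N$.
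\end{proof}

\section{Conclusions and future works}\label{sec-5}

When the particles are kept on a curve, the scalar flux integration of \cite{WSL:26} gives an explicit gain in every dimension, and no density estimator is needed. Under (A), the resulting FPF converges to the true filter on finite intervals, with a rate and constants that depend on the state dimension only through bounds on the data. Under (S), the rate is arbitrarily close to the Monte Carlo rate. Under (D), random reparametrization and damping keep the curve resolved for all time, and the forgetting conditions of Corollary \ref{cor} then give time-uniform convergence.

Three questions remain open. First, we have not analyzed a time discretization or run numerical experiments. The system \eqref{eqn-Y} becomes stiff as $N$ grows, so our operation count refers to one evaluation of the gain only. Second, (A) excludes linear observations and superlinear drifts, and hence the double-well example of \cite{WSL:26} unless its coefficients are truncated. Third, the constants grow with $H$ and $m$, so the estimates do not address the curse of dimensionality caused by many informative sensors.

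\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-S}]
(a) The grid mean is exact for trigonometric polynomials of degree less than $N$. This gives $Sz=\Lambda*z$ on $R_M$. It also shows that the translates of $F_J$ and $F_{2J}$ have grid mean $1$. These kernels are nonnegative and have integral $1$, so the remaining claims follow from Jensen's inequality.

(b) The inequalities of Jackson and Bernstein \cite{DL:93} are proved by convolution with scalar measures. They therefore hold for vector-valued functions with the same constants. Let $z_0\in R_J$ be the de la Vall\'ee Poussin mean of $z$ of order $\lfloor J/2\rfloor$, and let $z_1=z-z_0$. Then
\[
\|z_1\|_k+J^{-1}\|z_1'\|_k\le CJ^{-r}\|z^{(r)}\|_k,\qquad\|z_0^{(r)}\|_k\le3\|z^{(r)}\|_k .
\]
We have $Sz=z_0+Sz_1$. By (a),
\[
\|Sz_1\|_k\le3[|z_1|^k]_N^{1/k}\le3\|z_1\|_k+\frac{6\pi}N\|z_1'\|_k\le CJ^{-r}\|z^{(r)}\|_k .
\]
Bernstein's inequality for $Sz_1\in R_{2J}$ completes the proof of (b).

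(c) Let $z=w(Y)$. Then $|z|_s\le\|Dw\|_\infty|Y|_s$ and $\|z'\|\le\|Dw\|_\infty M^{1-s}|Y|_s$. By Parseval's identity, $J^s\|\Lambda*z-z\|+|\Lambda*z|_s\le2|z|_s$. The $n$-th coefficient of $Sz-\Lambda*z$ is $c_n(\Lambda)\sum_{j\ne0}c_{n+jN}(z)$. The Cauchy-Schwarz inequality gives
\[
\|Sz-\Lambda*z\|\le CN^{-1}\|z'\|\le C\|Dw\|_\infty M^{-s}|Y|_s .
\]
This difference lies in $R_M$, so (c) follows.

(d) By homogeneity, assume $\|\psi\|_{C^1}\le1$ and $\|Dw\|_\infty+\|D^2w\|_\infty\le1$. With $z=w(Y)$,
\[
\Big|\int\psi(Y)\cdot(\Lambda*z-z)\Big|\le J^{-2s}|\psi(Y)|_s|z|_s\le J^{-2s}|Y|_s^2 .
\]
Put $v=\Lambda*\psi(Y)$, $U=(Y,v)\in R_M$ and $\Psi(x,y)=y\cdot w(x)$. The remaining part is
\[
\int\psi(Y)\cdot(Sz-\Lambda*z)=[\Psi(U)]_N-\int\Psi(U)=\int\mathsf b\,U'\cdot\nabla\Psi(U),
\]
where $\mathsf b(\theta)=\sum_{j\ne0}(\mathrm ijN)^{-1}e^{-\mathrm ijN\theta}$ is a sawtooth function bounded by $\pi/N$. The function $\mathsf bU'$ has only frequencies $|n|>M$. The last integral is therefore at most $\frac\pi{NM}\|U'\|\,\|(\nabla\Psi(U))'\|$ in absolute value. Now $\nabla\Psi(U)=(Dw(Y)^Tv,\,w(Y))$, with $\|v\|_\infty\le3$ and $\|v'\|\le\|Y'\|$. We obtain the bound $CM^{-2}\|Y'\|^2\le CM^{-2s}|Y|_s^2$, which proves (d).
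\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-forget}]
(a) The signal is a nondegenerate diffusion with Lyapunov function $|x|^2$. It therefore has an invariant law $\varsigma$, and its law converges to $\varsigma$ in total variation from every starting point \cite[Ch.~4]{Kh:12}. For a Feller signal with this property, observed in independent additive white noise, van Handel \cite[Section 6]{vH:09} proved that
\[
a_T(y):=\E^y\|\Phi_{0,T}(\delta_y)-\Phi_{0,T}(\varsigma)\|_{TV}\longrightarrow0\qquad\text{for every }y.
\]
It remains to make this uniform. Let $Q^y$ be the law of $(Z_{[0,T]},X_T)$ when $X_0=y$, and let $Q^\nu=\int Q^y\nu(dy)$. If $X_0=x$, then the pair $(X_t+(1-t)_+(y-x),Z_t)$ solves \eqref{eqn-NLF} from $y$, with drifts added to $B$ and $W$. These drifts are bounded by a constant times $|x-y|$ and vanish for $t>1$. By Girsanov's theorem, the relative entropy satisfies
\[
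\mathrm{KL}(Q^x\|Q^y)\le c_0|x-y|^2\qquad(T\ge1),
\]
with $c_0$ independent of $T$.

Let $Q^y_Z$ be the first marginal of $Q^y$. Then $a_T(y)=\|Q^y-Q^y_Z\otimes\Phi_{0,T}(\varsigma)\|_{TV}$, and the measure inside the norm is linear in $Q^y$. This has two consequences. First, by Pinsker's inequality $a_T$ is Lipschitz uniformly in $T\ge1$, so $a_T\to0$ locally uniformly. Second, $\xi=\|\Phi_{0,T}(\nu)-\Phi_{0,T}(\varsigma)\|_{TV}\in[0,2]$ satisfies $Q^\nu(\xi)\le\nu(a_T)$. Hence $Q^\nu(\xi)\to0$ uniformly on $\{\varrho\le R\}$.

On this set, convexity gives $\mathrm{KL}(Q^x\|Q^\nu)\le2c_0R$. By the entropy inequality, for every $k>0$,
\[
k\,\E^x\xi\le2c_0R+\log Q^\nu(e^{k\xi})\le2c_0R+\log\big(1+e^{2k}\nu(a_T)\big).
\]
Let $T\to\infty$ and then $k\to\infty$. The same argument applies to $\nu'$, and the triangle inequality proves (a).

(b) For antisymmetric $C^1$ functions $F(z)$ of $z=(y,y')\in\R^{2d}$, define
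\[
\|F\|_*=\sup_z\frac{|F(z)|+|\nabla F(z)|}{1+|z|}.
\]
Let $\cP^{(2)}_t$ be the semigroup of two independent copies of the signal. It preserves antisymmetry, so $\cP^{(2)}_tF(0)=0$. The flow of the pair is $e^{-\omega t}$-Lipschitz. Its mean norm at time $t$ is at most $1+e^{-\omega t}|z|$, because $\omega\ge|\sigma|^2$. For $\|F\|_*\le1$ it follows that
\[
|\nabla\cP^{(2)}_tF(z)|\le e^{-\omega t}(2+e^{-\omega t}|z|),\qquad|\cP^{(2)}_tF(z)|\le\min(1,e^{-\omega t}|z|)(2+e^{-\omega t}|z|)\le3e^{-\omega t}|z| .
\]
Thus $\|\cP^{(2)}_tF\|_*\le5e^{-\omega t}\|F\|_*$.

Let $\nu_t,\nu'_t$ be the two filters, and put $\Pi_t=\nu_t\otimes\nu'_t$. It\^o's product rule for the Kushner-Stratonovich equation gives, in mild form,
\[
\Pi_t(F)=\Pi_0(\cP^{(2)}_tF)+\sum_j\int_0^t\Pi_r\big(k_j\cP^{(2)}_{t-r}F\big)\,(\xi_{j,r}dr+\xi'_{j,r}\cdot dW_r).
\]
The $k_j$ are the functions $1$, $h_\alpha(y)+h_\alpha(y')$ and $h(y)\cdot h(y')$. Indeed, the terms linear in $h$ combine to
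\[
(h(y)+h(y'))\cdot\big(dZ-\nu_r(h)dr-\nu_r'(h)dr\big).
\]
The coefficients $\xi_j,\xi_j'$ are adapted and bounded in terms of $\|h\|_\infty$. The $k_j$ are symmetric, so multiplication by them preserves antisymmetry and is bounded for $\|\cdot\|_*$.

Put $\mathsf e(t)=\sup_{\|F\|_*\le1}\E^x|\Pi_t(F)|^2$. Then $\mathsf e(0)\le3(1+\varrho)$. The Kushner-Stratonovich equation for $|\cdot|^2$ shows that $\mathsf e$ is locally bounded when $\varrho<\infty$. For $\omega\ge1$ we obtain
\[
\mathsf e(t)\le C_he^{-\omega t}\mathsf e(0)+C_h\int_0^te^{-\omega(t-r)}\mathsf e(r)dr,
\]
where $C_h$ depends only on $m$ and $\|h\|_{C^1}$. By Gronwall's lemma, $\mathsf e(t)\le C_he^{-(\omega-C_h)t}\mathsf e(0)$. Taking $\omega_0=C_h+2$ and $F=\phi(y)-\phi(y')$ proves (b).
\end{proof}

\end{document}
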